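# A SHORT PROOF OF CONVERGENCE FOR THE MEYER–POLAK DECOMPOSITION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION.

Many optimal control problems ask for the least cost $\hat\lambda$ at which a growing reachable set $R(\lambda)$ meets a target $T$. Meyer and Polak [1] gave an algorithm for this problem when the sets are compact and convex in a real Hilbert space and $R(\cdot)$ is upper semicontinuous. It produces target points $x_i$, reachable points $y_i$ and trial costs $\lambda_i$. Their main result (Theorems 5 and 6 of [1]) is that, if the problem has a solution, then $\|y_i-x_i\|$ decreases to zero and $\sup_i\lambda_i=\hat\lambda$. This paper proves both assertions, under the same hypotheses, by one short argument.

The proof in [1] rests on the joint continuity of projection onto a variable segment. From this it obtains, by contradiction, two orthogonality relations at accumulation points of a sequence of quadruples. It combines them to get the first assertion, and a further contradiction gives the second. We work instead with the single vector $y_i-x_i$, and compare each iteration with a step of one fixed relative length $t$. Letting $i\to\infty$ and then $t\to0$ shows that this vector tends to zero.

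The inequality used in the comparison is classical. It is the estimate behind Blackwell's approachability theorem [2], Dantzig's analysis of von Neumann's algorithm [3] and Jones's lemma on greedy approximation [4]. Passing to the difference of two sets is also standard (see [5]), and so is comparing a line search with prescribed steps (see [6]). The device of letting $t\to0$ comes from the usual characterization of the nearest point of a convex set.

We know of no later proof of the full theorem of [1]. The closest later work analyzes relatives of the methods of Frank and Wolfe [7] and Gilbert [8], for one fixed set [3], [9], [10] or for two [5], [11]. These analyses compute a best step or prescribe a schedule of steps, and then solve a recurrence. They could be adapted to the present problem, but the theorem of [1] needs neither the choice of steps nor the recurrence. What these provide is a rate, which [1] does not assert and which we derive separately in Section IV.

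## II. GEOMETRIC PROBLEM AND PRELIMINARIES.

Let $\mathcal H$ be a real Hilbert space, and let $\Lambda$ be a compact set of reals with least element $\lambda_{\min}$ and greatest element $\lambda_{\max}$. We write $[a,b]$ for the segment joining two points of $\mathcal H$.

**Problem 1:** Let $T$ and $R(\lambda)$, $\lambda\in\Lambda$, be subsets of $\mathcal H$ such that

(i) all of them are nonempty, compact and convex;

(ii) $R(\lambda')\subset R(\lambda'')$ whenever $\lambda'<\lambda''$;

(iii) for each open $U\subset\mathcal H$, the set $\{\lambda\in\Lambda\mid R(\lambda)\subset U\}$ is open in $\Lambda$.

Find the least $\hat\lambda\in\Lambda$ for which $R(\hat\lambda)$ meets $T$, and a point of $R(\hat\lambda)\cap T$.

Condition (iii) is the property called continuity in [1]. As in [1], we assume that some $R(\lambda)$ meets $T$.

**Definition 1.** For $v,s\in\mathcal H$, let

$$P(v,s)=\{y\in\mathcal H\mid\langle s,y-v\rangle=0\}.$$

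Let $Q(v,s)$ be the least $\lambda\in\Lambda$ for which $R(\lambda)$ meets $P(v,s)$. If no $R(\lambda)$ meets it, let $Q(v,s)=\lambda_{\max}$.

**Remark:** These least values exist. If $F$ is closed, then (iii) with $U=\mathcal H\setminus F$ shows that $\{\lambda\in\Lambda\mid R(\lambda)\cap F\ne\emptyset\}$ is closed in $\Lambda$, hence compact. Take $F=T$ or $F=P(v,s)$. This is the content of Theorems 1 and 2 of [1], and it is our only use of (iii).

## III. CONVERGENCE OF THE ALGORITHM FOR PROBLEM 1.

We first restate the algorithm of [1]. All results hold however its choices are made.

**Algorithm 1:**

**Step 0:** Choose $x_0\in T$ and $y_0\in R(\lambda_{\min})$. Put $i=0$.

**Step 1:** If $y_i\in T$, replace $x_i$ by $y_i$.

**Step 2:** Put $s_i=y_i-x_i$. Stop if $s_i=0$.

**Step 3:** Choose $v_i\in T$ maximizing $\langle s_i,\cdot\rangle$ over $T$.

**Step 4:** Put $\lambda_i=Q(v_i,s_i)$ if $\langle s_i,y-v_i\rangle>0$ for every $y\in R(\lambda_{\min})$. Otherwise put $\lambda_i=\lambda_{\min}$.

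**Step 5:** Choose $w_i\in R(\lambda_i)$ with $\langle s_i,w_i-v_i\rangle\le0$.

**Step 6:** Choose a closest pair of points $x_{i+1}\in[x_i,v_i]$ and $y_{i+1}\in[y_i,w_i]$. Increase $i$ by one and return to Step 1.

A run that stops at $i=0$ produces no $\lambda_i$. In that case we read $\sup_i\lambda_i$ as $\lambda_{\min}$.

**Lemma 1.** Every step of Algorithm 1 can be carried out, and $\lambda_i\le\hat\lambda$ for all $i$.

**Proof:** The choices in Steps 3 and 6 exist by compactness. Put $h(y)=\langle s_i,y-v_i\rangle$, so that $h\le0$ on $T$ by Step 3.

If $h\le0$ at some point of $R(\lambda_{\min})$, then $\lambda_i=\lambda_{\min}\le\hat\lambda$, and that point can serve as $w_i$.

Otherwise $h>0$ on $R(\lambda_{\min})\subset R(\hat\lambda)$, while $h\le0$ on the nonempty set $R(\hat\lambda)\cap T$. Hence $h$ vanishes somewhere on the convex set $R(\hat\lambda)$. By Definition 1, $\lambda_i\le\hat\lambda$ and $R(\lambda_i)$ contains a zero of $h$, which can serve as $w_i$. ∎

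**Theorem 1** (Meyer and Polak). Suppose that Problem 1 has a solution. Then, for every run of Algorithm 1:

(i) the sequence $\{\|y_i-x_i\|\}$ is nonincreasing; it ends with zero if the run is finite, and converges to zero if the run is infinite;

(ii) $\sup_i\lambda_i=\hat\lambda$; in particular, if $\{\lambda_i\}$ is finite and nonempty, its maximum is $\hat\lambda$.

**Proof:** Let $\mu=\sup_i\lambda_i$, which lies in $\Lambda$ because $\Lambda$ is compact. The convex set $R(\mu)$ contains $y_0$ and every $w_i$, hence every $y_i$. Likewise $T$ contains every $v_i$ and $x_i$. So the vectors $s_i$ and $w_i-v_i$ lie in the compact set

$$K=\{y-x\mid y\in R(\mu),\ x\in T\}.$$

Let $D$ be the largest norm of a point of $K$.

(i) Fix $t\in[0,1]$. The points $(1-t)x_i+tv_i$ and $(1-t)y_i+tw_i$ are among the pairs compared in Step 6, and Step 1 cannot increase the resulting distance. Since $\langle s_i,w_i-v_i\rangle\le0$,

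$$\|s_{i+1}\|^2\le\|(1-t)s_i+t(w_i-v_i)\|^2\le(1-t)^2\|s_i\|^2+t^2D^2. \tag{1}$$

Taking $t=0$ shows that $\|s_i\|$ is nonincreasing. A finite run ends in Step 2 with $s_i=0$. For an infinite run, put $\delta=\lim\|s_i\|$. Letting $i\to\infty$ in (1) and using $(1-t)^2\le1-t$ gives

$$\delta^2\le(1-t)\delta^2+t^2D^2.$$

Thus $\delta^2\le tD^2$ for every $t\in(0,1]$, and so $\delta=0$.

(ii) Since $K$ is closed, (i) gives $0\in K$. This says that $R(\mu)$ meets $T$, so $\mu\ge\hat\lambda$. Lemma 1 gives $\mu\le\hat\lambda$. ∎

**Remark:** Lemma 1 and the proof of (ii) are direct forms of the arguments by contradiction given for Lemma 1(vi) and Theorem 6 of [1]. The main saving is the proof of (i), which replaces Definitions 5 and 6 and the proofs of Theorems 3, 4 and 5 of that paper.

**Remark:** Let $(x^*,v^*,y^*,w^*)$ be an accumulation point of an infinite run. Since $y_i-x_i\to0$, $x_i\in T$ and $y_i\in R(\hat\lambda)$, we have $x^*=y^*\in R(\hat\lambda)\cap T$. Hence $(\hat\lambda,x^*)$ solves Problem 1. The relations

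$$\langle x^*-y^*,x^*-v^*\rangle=\langle y^*-x^*,y^*-w^*\rangle=0,$$

which form Theorem 4 of [1], follow at once. Part (ii) also shows that the running maxima $\max_{j\le i}\lambda_j$ reach or converge to $\hat\lambda$, which is Lemma 2 in Section III of [1].

## IV. BOUNDS ON THE NUMBER OF ITERATIONS.

Nothing in this section is needed for Theorem 1. If $t$ is allowed to depend on $i$, as in the averaging argument of [2], inequality (1) gives the rate known for fixed sets from [3] and [9]. It also gives a bound for the trial costs.

**Theorem 2.** Suppose that Problem 1 has a solution, and let

$$D=\max\{\|y-x\|\mid y\in R(\hat\lambda),\ x\in T\}.$$

Then, for every run of Algorithm 1:

(i) $\|y_i-x_i\|\le D/\sqrt{i+1}$ for every index $i$ reached;

(ii) if $\lambda\in\Lambda$, $\lambda<\hat\lambda$, and $\rho$ is the distance between $R(\lambda)$ and $T$, then $\rho>0$ and $\lambda<\lambda_j\le\hat\lambda$ for some $j$ with $j+1\le D^2/\rho^2$.

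**Proof:** (i) Since $\mu=\hat\lambda$, this $D$ is the constant in (1). Taking $t=1/(i+2)$ there gives

$$(i+2)^2\|s_{i+1}\|^2\le(i+1)^2\|s_i\|^2+D^2.$$

Summing, and using $\|s_0\|\le D$, we obtain $(i+1)^2\|s_i\|^2\le(i+1)D^2$.

(ii) The compact sets $R(\lambda)$ and $T$ are disjoint, so $\rho>0$. By Theorem 1 there is a first index $j$ with $\lambda_j>\lambda$, and $\lambda_j\le\hat\lambda$. The convex set $R(\lambda)$ contains $y_0$ and all $w_i$ with $i<j$, hence also $y_j$. Therefore $\rho\le\|s_j\|\le D/\sqrt{j+1}$. ∎

## V. CONCLUSION.

When Problem 1 has a solution, the convergence of the Meyer–Polak algorithm comes from two facts. No trial cost exceeds the optimal one, and Step 6 does at least as well as moving the same fixed fraction along both segments. The second fact drives $y_i-x_i$ to zero inside the compact set $R(\sup_i\lambda_i)-T$, and the first then identifies $\sup_i\lambda_i$ with $\hat\lambda$. The proof requires no continuity of projections, no analysis of accumulation points, no computed step length and no solution of a recurrence.
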